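\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Br}{\operatorname{Br}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\TBDF}{\textsc{TBDFiltering}}

\title{Auditing Tree-Based Data Filtering Takes\\
$\Theta(\log\log K)$ Queries at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-based data filtering selects training documents by querying an expensive quality oracle along a hierarchical clustering. Its guarantee, due to Busa-Fekete et al.\ (2026), assumes that the tree can be cut into at most $K$ nearly pure clusters, and the algorithm spends $O(K\log K)$ queries to find such a cut. We determine how far this cost can be reduced when the goal is to \emph{audit} the assumption: to accept if it holds, and to reject if it fails even after purity is relaxed by $\eps$ and an $\eps$ fraction of the data is exempted. For binary labels, fixed purity thresholds that allow some impurity, and fixed small enough $\eps$, the worst-case query complexity over all trees is $\Theta(\log\log K)$. The lower bound holds on complete binary trees, even if the alternative is that the number of clusters must be linear in the size of the dataset. With a fixed number $r$ of query batches it becomes $\Omega((\log K)^{1/r})$, which for one batch is tight up to a factor $\log\log K$. The upper bound holds on every tree and needs no slack in $K$, but its constant is exponential in $\widetilde O(1/\eps)$. If clusters must be perfectly pure, the dependence on $K$ disappears.
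\end{abstract}

\section{Introduction}

Large language models are useful judges of training data, but a web corpus has too many documents to judge one at a time. One remedy is to cluster the corpus and let a few judgments stand for a whole cluster. In active learning this idea goes back to \citet{DH08}, and it has been developed by \citet{UWB13}, \citet{KUB15} and \citet{VRG19}. It now also appears in semantic filters for databases \citep{HZXY26}. The savings depend on the clusters agreeing with the labels, which is not known in advance.

The \TBDF{} algorithm of \citet{BZZGG26} brings this approach to pretraining data. It walks down a cluster tree and splits a node unless the sampled mean quality of the node is very low or very high. If the tree has a cut into $K$ nearly pure clusters, then at fixed accuracy and confidence the algorithm uses $O(\log K)$ queries per node and $O(K\log K)$ in total. No method can produce the filtering with $o(K)$ queries. To see this, take $K$ equally large clusters, and give each a single independent random label whose mean lies strictly between the target qualities of the discarded and the kept set. After $o(K)$ queries, the larger of the two output sets still has nearly that mean.

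This argument says nothing about the cost of finding out \emph{whether} a small pure cut exists, which one would like to know before committing to an embedding, a prompt and a budget. We call this the auditing problem. Running \TBDF{} and aborting when its cut exceeds $K$ nodes solves it with $O(K\log K)$ queries. \citet[Section~5.3]{BZZGG26} also support their assumption with a much cheaper diagnostic, which samples clusters from each level and plots their label entropies. We ask how cheap a sound audit can be.

Testing a property is often cheaper than learning it \citep{KR00,KV18}. For unions of $K$ intervals, the number of queries need not depend on $K$ at all \citep{BBBY12,BH18}. The work closest to ours is that of \citet{BGLT20}, who estimate the size and error of a greedily grown decision tree with a number of labels polylogarithmic in its size. As in the tree-size estimator of \citet{Knuth75}, they simulate the learner at every node of a few random paths. We know of no earlier treatment of the auditing problem, but this technique adapts to it, and we use it below to obtain an audit with $O(\log K\log\log K)$ queries.

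Our main result is that the optimal cost is exponentially smaller than this, and yet unbounded. For fixed thresholds that allow some impurity, and fixed small enough accuracy $\eps$, every audit needs $\Omega(\log\log K)$ queries on large complete binary trees (Theorem~\ref{thm:lower}), and $O(\log\log K)$ queries suffice on every tree (Theorem~\ref{thm:upper}). Adaptivity is essential, since a fixed number $r$ of batches forces $\Omega((\log K)^{1/r})$ queries. We also give an example on which level-by-level statistics fail even when they are known exactly (Proposition~\ref{prop:levels}).

The reason for this rate is that approximate purity is not inherited: a node of quality $1/4$ may have children of qualities $0$ and $1/2$. Our lower bound uses this to hide pure nodes at one of about $\log K$ depths, which an audit must then locate. The same phenomenon obstructs the obvious algorithm, binary search along a random path. Exchanging labels between two consecutive side branches of a path can make one node on it pure without changing the quality of any other node on it. Our algorithm therefore never decides whether a given document has a pure ancestor. It finds pure nodes through those documents that stay in pure nodes all the way down, and it counts the other documents by a form of inclusion--exclusion.

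\section{Problem Formulation}

A dataset $\X$ of $n$ documents has unknown labels $f:\X\to\{0,1\}$, and a query reveals one label. The documents are the leaves of a known rooted tree $\T$ in which every internal node $v$ has $\deg(v)\ge2$ children. Let $D(v)$ be the set of documents under $v$, let $w(v)=|D(v)|/n$ be the \emph{mass} of $v$, and let $\bar f(v)$ be the mean of $f$ on $D(v)$. We write $\pa(v)$ for the parent of $v$, and $u\preceq v$ if $u$ is an ancestor of $v$. Every node counts as its own ancestor. A \emph{cut} is a set of nodes whose document sets partition $\X$. The symbol $\log$ denotes the logarithm to base two.

Fix thresholds $\alpha,\beta\ge0$ with $\alpha+\beta<1$. For $\gamma\ge0$, a node $v$ is \emph{$\gamma$-pure} if
\[
\bar f(v)\le\alpha+\gamma\qquad\text{or}\qquad \bar f(v)\ge1-\beta-\gamma ,
\]
and it is \emph{pure} if it is $0$-pure. Let $K_\gamma$ be the smallest size of a cut in which the nodes that are not $\gamma$-pure have total mass at most $\gamma$. The assumption of \citet{BZZGG26}, whose $\alpha',\beta'$ are our $\alpha,\beta$, is that $K_0$ is small.

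\begin{definition}
A \emph{$(K,\eps)$-audit} is a randomized query algorithm that accepts with probability at least $2/3$ if $K_0\le K$, and rejects with probability at least $2/3$ if $K_\eps>K$.
\end{definition}

Query counts are worst-case. An algorithm works in $r$ \emph{batches} if it submits at most $r$ sets of queries, each chosen after seeing the answers to the earlier sets.

We use three standard inequalities. By Hoeffding's inequality, the average of $N$ independent $[0,1]$-valued variables exceeds its expectation by $t$ with probability at most $e^{-2Nt^2}$, and likewise for falling short. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart90}, the empirical distribution function of $N$ i.i.d.\ samples is uniformly within $t$ of the true one, except with probability at most $2e^{-2Nt^2}$. By Ville's inequality, a nonnegative martingale started at $m$ ever reaches a level $t>0$ with probability at most $m/t$.

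\section{Lower Bounds}

\subsection{Why are level statistics not enough?}

A cut may use different levels for different documents. Statistics collected separately for each level do not record whether the pure nodes of two levels cover the same documents.

\begin{proposition}\label{prop:levels}
Let $\alpha=\beta=1/4$ and $0<\eps<1/4$. The complete binary tree with $n\ge16$ leaves has two labelings with the same multiset of node means at every level, such that $K_0\le10$ for the first and $K_\eps\ge(1/4-\eps)n$ for the second.
\end{proposition}

\begin{proof}
Label each of the eight subtrees at depth three in one of four ways: all zero ($\mathsf 0$), all one ($\mathsf 1$), one on its left half and zero on its right half ($\mathsf S$), or alternately zero and one ($\mathsf N$). The two labelings are
\[
(\mathsf 0,\mathsf N,\mathsf N,\mathsf 1,\mathsf S,\mathsf S,\mathsf S,\mathsf S)
\qquad\text{and}\qquad
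(\mathsf 0,\mathsf S,\mathsf S,\mathsf 1,\mathsf N,\mathsf N,\mathsf S,\mathsf S).
\]
Their means agree node by node down to depth three, and below that depth they consist of the same subtrees. In the first labeling, the two leftmost nodes at depth two and the eight halves of the $\mathsf S$-subtrees form a pure cut. In the second, every proper ancestor of each of the $n/4$ documents in the $\mathsf N$-subtrees has mean $1/2$. A cut that attains $K_\eps$ must therefore contain all but $\eps n$ of these documents as singletons.
\end{proof}

\subsection{How many queries are needed?}

The next result applies to every algorithm, and to an easier task than auditing. Hiding the evidence at a random scale is a familiar device in property testing \citep[e.g.,][]{EKKRV00}, and bounds in terms of the number of batches were studied by \citet{CG17}.

\begin{theorem}\label{thm:lower}
Suppose that $\alpha+\beta>0$. There is a constant $c_0=c_0(\alpha,\beta)>0$ with the following property. Let $0<\eps\le c_0$ and $K>1/\eps$, and let $\T$ be a complete binary tree with $n>K/(c_0\eps)$ leaves. Suppose that an algorithm makes at most $q$ queries in $r$ batches, accepts with probability at least $2/3$ if $K_0\le K$, and rejects with probability at least $2/3$ if $K_\eps\ge c_0\eps n$. Then
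\[
q\;\ge\;\frac{c_0r}{\eps}\Bigl(\bigl(c_0\log(\eps K)\bigr)^{1/r}-1\Bigr)
\;\ge\;\frac{c_0}{\eps}\ln\bigl(c_0\log(\eps K)\bigr).
\]
In particular, these bounds hold for every $(K,\eps)$-audit on $\T$.
\end{theorem}

\begin{proof}
The second inequality follows from $e^t-1\ge t$. For the first we may assume that $c_0\log(\eps K)>1$. After replacing $f$ by $1-f$ if necessary, we may also assume that $\alpha>0$.

\emph{Parameters.} Fix integers $a,c\ge1$ and a multiple $\mu$ of $2^{-c}$ such that $2^{-a}\le\alpha<\mu<1-\beta$. Put $d=a+c+1$, and take
\[
0<c_0<\min\bigl\{\mu-\alpha,\;1-\beta-\mu,\;2^{-d-2}/6,\;1/(12d)\bigr\}.
\]
Then a node of mean $\mu$ is not $\eps$-pure. Let $\ell\ge0$ be the largest integer with $2^{-\ell-d}\ge2\eps$, and put
\[
m=2^\ell,\qquad h=\lfloor\log K\rfloor,\qquad J=\lfloor(h-c-\ell)/d\rfloor,\qquad H=\log n\ge h .
\]
Since $2^{-d-2}/\eps<m\le2^{-d-1}/\eps$ and $\log(\eps K)>12d$, we have
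\begin{equation}\label{eq:mJ}
m\ge\frac{6c_0}{\eps},\qquad J\ge\frac{\log(\eps K)-c}{d}\ge\frac{\log(\eps K)}{2d}\ge6c_0\log(\eps K).
\end{equation}
Identify documents with strings in $\{0,1\}^H$ and nodes with prefixes. The first $\ell$ coordinates divide $\X$ into $m$ \emph{parts}. Divide the next $Jd$ coordinates into consecutive \emph{windows} $I_1,\dots,I_J$ of length $d$. The last window ends at or before coordinate $h-c$.

\emph{Two patterns.} For $z\in\{0,1\}^c$, let $\chi(z)=1$ if the integer with binary expansion $z$ is less than $\mu2^c$, and let $\chi(z)=0$ otherwise. We use four label functions: the constants $\mathsf 0$ and $\mathsf 1$, and
\[
\mathsf S(x)=\chi(x_{h-c+1},\dots,x_h),\qquad \mathsf N(x)=\chi(x_{H-c+1},\dots,x_H).
\]
A \emph{pattern} assigns one of these functions to each $z\in\{0,1\}^d$. The pattern $\pi_{\rm no}$ assigns $\mathsf N$ to $0^d$, assigns $\mathsf S$ to every other string with $z_1=0$, and assigns the constant $\chi(z_2,\dots,z_{c+1})$ to every string with $z_1=1$. In particular, it assigns $\mathsf 0$ to the $2^a$ strings that begin with $1^{c+1}$. The pattern $\pi_{\rm yes}$ is obtained by exchanging the values at $0^d$ and $1^d$. Each of the four functions occurs equally often in the two patterns.

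To label part $i$ with a pattern $\pi$, draw $t_i$ uniformly from $\{1,\dots,J\}$. For each node $y$ of the part at depth $\ell+(t_i-1)d$, draw a uniform mask $\sigma_y\in\{0,1\}^d$, and set
\[
f(x)=\pi(x_{I_{t_i}}\oplus\sigma_y)(x)\qquad\text{for }x\in D(y).
\]
We call the nodes $d$ levels below such a node $y$ \emph{blocks}. Each block is labeled by one of the four functions, and the mask rearranges the blocks by a tree automorphism. Blocks of types $\mathsf S$ and $\mathsf N$ have mean $\mu$. Hence $\bar f(y)=\mu$ under either pattern.

Under the law $P_{\rm yes}$, all parts use $\pi_{\rm yes}$. Under the law $P_{\rm no}$, one uniformly random part $i^*$ uses $\pi_{\rm no}$ instead. All random choices are independent.

\emph{The two laws have the required cut sizes.} Under $P_{\rm yes}$, the node $a$ levels above an $\mathsf N$-block has mean $\mu2^{-a}\le\alpha$, because its other blocks have type $\mathsf 0$. Outside these nodes, every node at depth $h$ has constant labels. So $K_0\le2^h\le K$.

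Under $P_{\rm no}$, the $\mathsf N$-blocks of part $i^*$ have total mass $2^{-\ell-d}\ge2\eps$. Consider a document in such a block. Its ancestors at depths up to $H-c$ all have mean $\mu$: each is a union of nodes $y$, a union of $\mathsf S$- and $\mathsf N$-blocks, or a node of the $\mathsf N$-block in which the last $c$ coordinates are free. A cut that attains $K_\eps$ must therefore place at least $\eps n$ documents in nodes of size less than $2^c$. So $K_\eps\ge2^{-c}\eps n\ge c_0\eps n$.

By fixing the random bits of the algorithm, we obtain a deterministic algorithm whose acceptance probabilities under the two laws differ by at least $1/3$.

\emph{What the queries reveal.} For a set $Q$ of documents in part $i$, let $\Br(Q)$ be the set of indices $t$ such that two documents of $Q$ have their first differing coordinate in $I_t$. A \emph{gap} of $Q$ is a maximal interval of $\{1,\dots,J\}\setminus\Br(Q)$. We need two facts.
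\begin{enumerate}
\item[(F1)] Adding one document to $Q$ adds at most one index to $\Br(Q)$.
\item[(F2)] If $G$ is a gap of $Q$, then the law of the labels of $Q$ given $t_i=t$ is the same for all $t\in G$ and for both patterns.
\end{enumerate}
Fact (F1) holds because a new leaf adds at most one branching node to the subtree spanned by $Q$. For (F2), group the documents of $Q$ by their coordinates before $I_t$. No pair first differs in a window of $G$, so the grouping is the same for all $t\in G$, and the documents of a group also agree on $I_t$. Each group thus lies in one block. Different groups have independent masks, so their block types are independent, and each is distributed according to the type frequencies that the two patterns share. The four label functions do not depend on $t$, which proves (F2).

Say that part $i$ is \emph{hit} if $t_i\in\Br(Q_i)$, where $Q_i$ is the set of all queries made in that part. Given $i^*$ and $t_1,\dots,t_m$, fact (F2) shows that each transcript in which part $i^*$ is not hit has the same probability under both laws. Therefore
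\begin{equation}\label{eq:hit}
\frac13\le\frac1m\sum_{i=1}^mP_{\rm yes}(\text{part $i$ is hit}).
\end{equation}

\emph{Hitting a part is expensive.} Let $q'=6q/m$. In every run, at most $m/6$ parts receive more than $q'$ queries. Fix a part $i$, condition on all labels outside it, and halt the algorithm before any batch that would raise the number of queries in part $i$ above $q'$. Define
\[
F(s,k)=\max\Bigl\{\prod_{j=1}^s(1+k_j):k_j\ge0,\ \sum_{j=1}^sk_j\le k\Bigr\}-1 .
\]
Consider a history after which at most $s$ batches and $k$ queries in part $i$ remain. Let $G$ be a gap of its queries in part $i$, such that the history has positive probability when $t_i\in G$. We claim that
\[
\sum_{t\in G}P_{\rm yes}(\text{part $i$ is hit}\mid\text{history},\,t_i=t)\le F(s,k).
\]
For $s=0$ both sides vanish. Otherwise the history determines the next batch, which has some number $k_1\le k$ of queries in part $i$. By (F1), this batch hits at most $k_1$ indices of $G$ and divides the rest into at most $k_1+1$ gaps. By (F2), applied to the old and the new query set, the conditional law of its answers is the same for all $t$ in one new gap. We can thus average the induction hypothesis over the answers, separately in each new gap. This bounds the sum by $k_1+(k_1+1)F(s-1,k-k_1)\le F(s,k)$, as claimed.

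Apply the claim to the empty history. By the inequality of arithmetic and geometric means, $F(r,q')\le(1+q'/r)^r$. So the probability that part $i$ is hit and receives at most $q'$ queries is at most $(1+q'/r)^r/J$, and \eqref{eq:hit} gives
\[
\frac13\le\frac16+\frac1J\Bigl(1+\frac{6q}{mr}\Bigr)^r .
\]
Hence $q\ge\frac{mr}{6}\bigl((J/6)^{1/r}-1\bigr)$, and \eqref{eq:mJ} completes the proof.
\end{proof}

\section{Algorithm and Theoretical Analysis}

We now show that the dependence on $K$ in Theorem~\ref{thm:lower} is optimal for fully adaptive audits and nearly optimal for one batch, and that the condition $\alpha+\beta>0$ is necessary. The symbols introduced in the preceding proof are free for reuse.

\begin{theorem}\label{thm:upper}
For every tree, all $\alpha,\beta\ge0$ with $\alpha+\beta<1$, every integer $K\ge4$ and every $\eps\in(0,1/2]$, there are $(K,\eps)$-audits that make
\begin{enumerate}
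\item[(a)] $\exp\bigl(O(\eps^{-1}\log^3(1/\eps))\bigr)\cdot\log\log K$ adaptive queries;
\item[(b)] $\poly(1/\eps)\cdot\log K\log\log K$ queries in one batch;
\item[(c)] $\poly(1/\eps)$ adaptive queries, provided that $\alpha=\beta=0$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Call a node \emph{$\gamma$-open} if none of its ancestors, itself included, is $\gamma$-pure. The $0$-open nodes are those that \TBDF{} would split if it knew all means exactly. The main step is to estimate a weighted count of open nodes.

Let $W\ge4$. A known weight function $\omega\ge0$ on the nodes is \emph{$W$-admissible} if
\[
\sum_{v:\,x\in D(v)}\frac{\omega(v)}{w(v)}\le1\quad\text{for every document }x,
\]
and every non-root node $v$ with $\omega(v)>0$ has $w(\pa(v))\ge1/W$. Summing the first condition over $x\in D(u)$ gives
\begin{equation}\label{eq:packing}
\sum_{v\succeq u}\omega(v)\le w(u)\quad\text{for every node }u .
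\end{equation}
Let $U_\gamma$ be the total weight of the $\gamma$-open nodes, so that $U_\eps\le U_0\le1$.

\begin{proposition}\label{prop:core}
Let $\eps,\rho\in(0,1/2]$, and let $\omega$ be $W$-admissible. With probability at least $5/6$, one can compute a number $\widehat U\in[U_\eps-\rho,\,U_0+\rho]$ using
\begin{enumerate}
\item[(a)] $\exp\bigl(O(\eps^{-1}\log^3\frac1{\eps\rho})\bigr)\cdot\log\log W$ adaptive queries;
\item[(b)] $\poly(\frac1{\eps\rho})\cdot\log W\log\log W$ queries in one batch, chosen without knowledge of $\omega$;
\item[(c)] $\poly(\frac1{\eps\rho})$ queries, provided that $\alpha=\beta=0$.
\end{enumerate}
\end{proposition}

Sections~\ref{sec:probe} to~\ref{sec:chains} prove this proposition, and Section~\ref{sec:audit} derives the theorem from it.

\subsection{Finding some pure ancestor}\label{sec:probe}

We first shorten the paths of the tree. Given $\kappa>0$, define the \emph{rank} of a node $v$ as $\lfloor\kappa^{-1}\ln(1/w(v))\rfloor$. A node is a \emph{checkpoint} if it is the root, or if its parent has smaller rank and mass at least $1/W$. The parents of the non-root checkpoints on a path have distinct ranks. So every document lies in at most
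\[
h=2+\lfloor\kappa^{-1}\ln W\rfloor
\]
checkpoints. Moreover,
\begin{equation}\label{eq:checkpoint}
\text{if $\omega(v)>0$ and $v$ is not $0$-open, then some checkpoint $y\preceq v$ is $\kappa$-pure.}
\end{equation}
Indeed, let $u\preceq v$ be pure, and let $y$ be the highest ancestor of $u$ with the same rank as $u$. By admissibility, $y$ is a checkpoint. Since $w(u)\ge e^{-\kappa}w(y)$, we have $|\bar f(y)-\bar f(u)|\le1-e^{-\kappa}\le\kappa$.

For the adaptive algorithm, set
\[
L=\lceil\log(8/\rho)\rceil,\qquad \kappa=\frac{\eps}{5L+1},\qquad \lambda=\frac{40L}{\kappa},\qquad
\theta_j=\alpha+\eps-5j\kappa\quad(0\le j\le L).
\]
The thresholds decrease from $\theta_0=\alpha+\eps$ to $\theta_L=\alpha+\kappa$. There are $2L$ \emph{tags}. The tags $j=1,\dots,L$ look for nodes of low quality. The tags $-1,\dots,-L$ look for nodes of high quality in the same way, with $1-f$ and $\beta$ in place of $f$ and $\alpha$. Every statement about positive tags has a mirror image for negative tags.

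The subroutine \Probe{} (Algorithm~\ref{alg:probe}) runs the weighted-median method for searching with errors \citep{RMKWS80,KK07,EKS16} on the checkpoints of one document. Because their means need not be monotone, it returns a random one of the nodes it has tested. Each estimate is an average of labels of fresh independent uniform documents from the node concerned.

\begin{algorithm}[ht]
\caption{The subroutine $\Probe(x)$.}\label{alg:probe}
\begin{algorithmic}
\STATE Draw a uniform tag $s$ and let $j=|s|$. If $s<0$, use $1-f$ and $\beta$ in place of $f$ and $\alpha$ below.
\STATE Let $y_1,\dots,y_k$ be the checkpoints that contain $x$, from the root down. Give each index weight $1$.
\FOR{$T=\lceil10\log h\rceil$ steps}
\STATE Let $i$ be the smallest index such that $\{1,\dots,i\}$ has at least half of the total weight.
\STATE Estimate $\bar f(y_i)$ from $\lceil2\kappa^{-2}\rceil$ labels.
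\IF{the estimate is at most $\theta_j+2\kappa$}
\STATE The answer is \emph{low}: halve the weights of $i,\dots,k$.
\ELSE
\STATE The answer is \emph{high}: halve the weights of $1,\dots,i$.
\ENDIF
\ENDFOR
\STATE Let $u$ be the node tested in a uniformly random step.
\STATE Estimate $\bar f(u)$ from $\lceil\kappa^{-2}\ln(4\lambda/\rho)\rceil$ labels.
\STATE Return $(u,s)$ if this estimate is at most $\theta_j+4\kappa$, and return nothing otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:probe}
The subroutine has the following two properties.
\begin{enumerate}
\item[(i)] For every $x$, the probability that $\Probe(x)$ returns a node that is not $\eps$-pure is at most $\rho/(4\lambda)$.
\item[(ii)] Let $1\le j\le L$, let $y$ be a checkpoint with $\bar f(y)\le\theta_j$, and let $x$ be uniform in $D(y)$. With probability at least $2/\lambda$, the call $\Probe(x)$ returns a pair $(u,j)$ with $u\preceq y$ and $\bar f(u)\le\theta_{j-1}$.
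\end{enumerate}
\end{proposition}

\begin{proof}
A node that is not $\eps$-pure has mean above $\theta_0\ge\theta_j+5\kappa$, and the same holds in the mirrored case. So (i) follows from Hoeffding's inequality for the last estimate.

For (ii), the means along the path from $y$ to $x$ form a nonnegative martingale. They all stay at most $\theta_j+\kappa$ with probability at least $\kappa$. This is trivial if $\theta_j+\kappa\ge1$, and otherwise Ville's inequality gives probability at least $\kappa/(\theta_j+\kappa)\ge\kappa$. Fix a document $x$ with this property, and condition on the tag being $j$, which has probability $1/(2L)$. Write $y=y_{i^*}$.

Call a step that tests $y_i$ \emph{good} if $i\le i^*$ and $\bar f(y_i)\le\theta_j+3\kappa$. Call it \emph{wrong} if it answers low although $\bar f(y_i)>\theta_j+3\kappa$, or answers high although $\bar f(y_i)\le\theta_j+\kappa$. Each step is wrong with probability at most $e^{-4}<0.1$.

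The weight of $i^*$ is halved only by a low answer with $i\le i^*$, or by a high answer with $i\ge i^*$. A step of the first kind is good or wrong. A step of the second kind is wrong, by the choice of $x$. Every step multiplies the total weight by at most $3/4$. So if the weight of $i^*$ is halved $b$ times, then $2^{-b}\le h(3/4)^T$, which gives
\[
b\ge T\log(4/3)-\log h\ge0.3\,T .
\]
The expected number of good steps is therefore at least $0.2\,T$, and the randomly selected step is good with probability at least $1/5$. Its node then passes the last test with probability at least $1/2$. Altogether, the required pair is returned with probability at least $\kappa\cdot\frac1{2L}\cdot\frac15\cdot\frac12=2/\lambda$.
\end{proof}

\subsection{A proxy for being open}

For a node $u$ and a tag $s$, let $g(u,s)$ be the probability that $\Probe(x)=(u,s)$ when $x$ is uniform in $D(u)$. A probe only returns ancestors of its input. So when $x$ is uniform in $\X$, the same event has probability $w(u)g(u,s)$. Define
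\[
R_s(v)=\prod_{u\preceq v}\frac1{1+\lambda g(u,s)},\qquad R(v)=\prod_sR_s(v).
\]
These numbers lie in $(0,1]$ and do not increase down the tree. On average, $R(v)$ can replace the indicator that $v$ is open.

\begin{proposition}\label{prop:proxy}
Every $W$-admissible $\omega$ satisfies
\[
U_\eps-\rho/4\;\le\;\sum_v\omega(v)R(v)\;\le\;U_0+\rho/4 .
\]
\end{proposition}

\begin{proof}
We have $R(v)\ge1-\lambda\sum_{u\preceq v}\sum_sg(u,s)$. Multiply by $\omega(v)$, sum over the $\eps$-open nodes, and apply \eqref{eq:packing} and Proposition~\ref{prop:probe}(i):
\[
\sum_v\omega(v)R(v)\ge U_\eps-\lambda\sum_{u\text{ not $\eps$-pure}}\ \sum_sw(u)g(u,s)\ge U_\eps-\rho/4 .
\]

For the upper bound, let $\mathcal E_j$, for $0\le j\le L$, be the set of highest nodes among the checkpoints with mean at most $\theta_j$. The nodes of $\mathcal E_j$ have disjoint document sets. For $j\ge1$, each of them has exactly one ancestor in $\mathcal E_{j-1}$.

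Fix $z\in\mathcal E_{j-1}$ and $y\in\mathcal E_j$ with $z\preceq y$. Every checkpoint $u\preceq y$ with $\bar f(u)\le\theta_{j-1}$ satisfies $z\preceq u$. Proposition~\ref{prop:probe}(ii) and the monotonicity of $R_j$ therefore give, for $x$ uniform in $\X$,
\[
\frac2\lambda\,w(y)R_j(y)\le\sum_{z\preceq u\preceq y}\Pr\bigl(x\in D(y),\ \Probe(x)=(u,j)\bigr)\,R_j(u).
\]
Sum this over the disjoint nodes $y$. By definition, $\lambda g(u,j)R_j(u)=R_j(\pa(u))-R_j(u)$, where $R_j(\pa(u))$ is read as $1$ if $u$ is the root. Hence
\[
2\sum_{y\in\mathcal E_j,\,y\succeq z}w(y)R_j(y)
\le\lambda\sum_{u\succeq z}w(u)g(u,j)R_j(u)
=\sum_{u\succeq z}w(u)\bigl(R_j(\pa(u))-R_j(u)\bigr)\le w(z).
\]
The last step holds because the differences telescope along the path from $z$ to each of its documents.

Put $\Phi_j=\sum_{y\in\mathcal E_j}w(y)\prod_{i=1}^jR_i(y)$. Since $R_i(y)\le R_i(z)$ for $i<j$, the last display yields $\Phi_j\le\Phi_{j-1}/2$. As $\Phi_0\le1$, we get $\Phi_L\le2^{-L}\le\rho/8$. By \eqref{eq:packing}, the nodes with an ancestor in $\mathcal E_L$ contribute at most $\Phi_L$ to $\sum_v\omega(v)R(v)$. The same holds for the mirror image of $\mathcal E_L$. Since $\theta_L=\alpha+\kappa$, statement \eqref{eq:checkpoint} shows that all remaining nodes of positive weight are $0$-open. They contribute at most $U_0$.
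\end{proof}

\subsection{Counting by chains of probes}\label{sec:chains}

Evaluating $R(v)$ directly would mean visiting every checkpoint above $v$. We estimate its weighted average from the coefficients of a generating function, which can be sampled by probing again underneath the node just found. This is a form of approximate inclusion--exclusion \citep{LN90}. The series may diverge at the point of interest, so we sum it with Euler's transformation, as \citet{ET76} did to estimate the number of unseen species. Analytic continuation plays a related role in population recovery \citep{MS13,PSW17}.

\begin{proof}[Proof of Proposition~\ref{prop:core}(a)]
Write $(u,s)\le(u',s')$ if $u$ is a proper ancestor of $u'$, or if $u=u'$ and $s\le s'$. Generate a \emph{chain} as follows. Let $\xi_1=(u_1,s_1)$ be the result of probing a uniform document of $\X$. Given $\xi_k=(u_k,s_k)$, let $\xi_{k+1}$ be the result of probing a fresh uniform document of $D(u_k)$. The chain ends, without the new element, when a probe returns nothing or when $\xi_k\le\xi_{k+1}$ fails. The probability that the chain begins with a given sequence $\xi_1\le\dots\le\xi_k$ is
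\[
w(u_1)g(\xi_1)\prod_{i=2}^k\frac{w(u_i)}{w(u_{i-1})}\,g(\xi_i)=w(u_k)\prod_{i=1}^kg(\xi_i).
\]
Let $X_k=w(u_k)^{-1}\sum_{v\succeq u_k}\omega(v)$ if the chain has at least $k$ elements, and let $X_k=0$ otherwise. Computing $X_k$ takes no further queries, and $X_k\in[0,1]$ by \eqref{eq:packing}. Its mean is
\[
p_k=\sum_v\omega(v)\sum_{\substack{\xi_1\le\dots\le\xi_k\\ u_k\preceq v}}\ \prod_{i=1}^kg(\xi_i).
\]
Also put $p_0=\sum_v\omega(v)\le1$, which is known. The pairs $(u,s)$ with $u\preceq v$ are totally ordered, so the inner sum runs once over each multiset of $k$ such pairs. Consequently the rational function
\[
\Psi(z)=\sum_v\omega(v)\prod_{u\preceq v}\prod_s\frac1{1-zg(u,s)}
\]
equals $\sum_{k\ge0}p_kz^k$ for $|z|<1$. The sum in Proposition~\ref{prop:proxy} is $\Psi(-\lambda)$.

If $\operatorname{Re}z\le1/2$ and $0\le g\le1$, then $|1-zg|\ge1-g/2>0$. So $\Psi$ has no pole in this half-plane, and there $|\Psi(z)|\le\Psi(1/2)\le2$. The map $\zeta\mapsto-\zeta/(1-\zeta)$ sends the open unit disc into the half-plane, and it sends $\zeta_0=\lambda/(1+\lambda)$ to $-\lambda$. Expanding its powers gives, for $|\zeta|<1$,
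\[
\Psi\Bigl(\frac{-\zeta}{1-\zeta}\Bigr)=p_0+\sum_{m\ge1}a_m\zeta^m,
\qquad a_m=\sum_{k=1}^m(-1)^k\binom{m-1}{k-1}p_k .
\]
Cauchy's estimate shows that $|a_m|\le2$. Let $M=\lceil(1+\lambda)\ln(8(1+\lambda)/\rho)\rceil$. At $\zeta_0$, the terms with $m>M$ have total absolute value at most $2(1+\lambda)\zeta_0^M\le2(1+\lambda)e^{-M/(1+\lambda)}\le\rho/4$. Hence the random variable
\[
Z=p_0+\sum_{m=1}^M\zeta_0^m\sum_{k=1}^m(-1)^k\binom{m-1}{k-1}X_k
\]
satisfies $|\E Z-\Psi(-\lambda)|\le\rho/4$. It also satisfies $|Z|\le2^M$, and sampling it takes at most $M$ probes.

Let $\widehat U$ be the average of $\lceil96\cdot4^M/\rho^2\rceil$ independent copies of $Z$. By Chebyshev's inequality, $|\widehat U-\E Z|\le\rho/4$ with probability at least $5/6$. On this event, Proposition~\ref{prop:proxy} gives $\widehat U\in[U_\eps-\rho,U_0+\rho]$.

One probe makes $O(\kappa^{-2}(\log h+\log(\lambda/\rho)))$ queries, and $\log h=O(\log(1/\kappa)+\log\log W)$. Since $\lambda=O(\eps^{-1}\log^2(1/\rho))$, we have $M=O(\eps^{-1}\log^3\frac1{\eps\rho})$. The query bound follows.
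\end{proof}

The other two estimators are elementary.

\begin{proof}[Proof of Proposition~\ref{prop:core}(b) and (c)]
For (b), define checkpoints with $\kappa=\eps/4$, and draw $N=\lceil6/\rho^2\rceil$ independent uniform documents. Estimate the mean of each of their checkpoints from $O(\eps^{-2}\log(Nh))$ labels, so that with probability at least $11/12$ all errors are at most $\eps/4$. Flag a checkpoint if its estimate is at most $\alpha+\eps/2$ or at least $1-\beta-\eps/2$. Give each sampled document the score $\sum_v\omega(v)/w(v)$, where $v$ ranges over its ancestors that have no flagged ancestor. Output the average score.

When the estimates are accurate, every examined $\kappa$-pure checkpoint is flagged, and every flagged checkpoint is $\eps$-pure. By \eqref{eq:checkpoint}, each score then lies between the corresponding sums over the $\eps$-open and over the $0$-open ancestors of the document. These two sums take values in $[0,1]$ and have means $U_\eps$ and $U_0$. By Chebyshev's inequality, each of their sample averages is within $\rho$ of its mean, except with probability at most $1/24$. The total failure probability is at most $1/6$, and the number of queries is $O(Nh\eps^{-2}\log(Nh))$.

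For (c), a node is $0$-open exactly when it contains both labels. Choose a node $v$ with probability $\omega(v)$, and no node with the remaining probability. Query $\lceil\eps^{-1}\ln(4/\rho)\rceil$ uniform documents of the chosen node. If it is $\eps$-open, both labels appear with probability at least $1-\rho/2$. So the probability that a node is chosen and shows both labels lies in $[U_\eps-\rho/2,U_0]$. It suffices to estimate this probability within $\rho/2$, which takes $O(\rho^{-2})$ repetitions.
\end{proof}

\subsection{From counting to auditing}\label{sec:audit}

It remains to express the size of a cut as an admissible weighted count. We use the path weights of \citet{Knuth75} and truncate them. We then remove the estimation error in the cut size by exempting a small part of the data. \citet{BH18} use similar steps of truncation and removal of slack for unions of intervals. In a tree, the nodes of large mass must be treated separately first.

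\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define the \emph{cost} of a set $P$ of internal nodes as $\sum_{v\in P}(\deg(v)-1)$. If $P$ is closed under taking ancestors, then splitting exactly the nodes of $P$ produces a cut of size one plus the cost of $P$. Leaves are pure, so open nodes are internal. A pure cut must split every $0$-open node, and splitting just these nodes gives a pure cut. Thus $K_0$ is one plus the cost of the $0$-open nodes.

Put $\eta=\eps/5$, $\rho=\eta^2$ and $W=K/\eta$. Call a node \emph{heavy} if its mass exceeds $\eta$, and \emph{light} otherwise.

\emph{Heavy nodes.} Number the documents so that every $D(v)$ is an interval. For a uniform document $x$, consider the variable that equals the position of $x$ if $f(x)=1$, and $n+1$ otherwise. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O((\eps\eta)^{-2})$ queries determine its distribution function within $\eps\eta/4$, with probability at least $5/6$. We then know every product $w(v)\bar f(v)$ within $\eps\eta/2$, and hence the mean of every heavy node within $\eps/2$. Assume that this event occurs.

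Starting at the root, split a node if it is heavy and internal and its estimate lies strictly between $\alpha+\eps/2$ and $1-\beta-\eps/2$. Let $P_1$ be the set of split nodes and $C_1$ the resulting cut. All nodes of $P_1$ are $0$-open, and all heavy nodes of $C_1$ are $\eps$-pure. If $|C_1|>K$, then $K_0>K$ and we reject. Otherwise put
\[
B=K-|C_1|+\tfrac12,\qquad \tau=B/\eta\le W .
\]

\emph{Light nodes.} Let $\mathcal F$ be the set of internal nodes that have a light node of $C_1$ as an ancestor. The root is heavy, so it is not in $\mathcal F$. Define
\[
A(v)=\sum_{u\in\mathcal F,\ u\preceq v}\frac{\deg(u)-1}{w(u)},\qquad
Y_\gamma(x)=\sum_{\substack{u\in\mathcal F,\ x\in D(u)\\ u\text{ is $\gamma$-open}}}\frac{\deg(u)-1}{w(u)} .
\]
For uniform $x$, the expectation $\E Y_\gamma$ is the cost of the $\gamma$-open nodes of $\mathcal F$. Let $\omega$ vanish outside $\mathcal F$, and for $v\in\mathcal F$ let
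\[
\omega(v)=\frac{w(v)}{\tau}\Bigl(\min\{A(v),\tau\}-\min\{A(\pa(v)),\tau\}\Bigr).
\]
Along any path, the ratios $\omega(v)/w(v)$ telescope to at most $1$. If $\omega(v)>0$, then either $\pa(v)$ is heavy, or $\pa(v)\in\mathcal F$ and $1/w(\pa(v))\le A(\pa(v))<\tau$. In both cases $w(\pa(v))\ge1/W$, so $\omega$ is $W$-admissible. The open nodes of a path form an initial segment of it, and therefore
\[
\tau U_\gamma=\E\min\{Y_\gamma,\tau\}.
\]
Compute $\widehat U$ by the relevant part of Proposition~\ref{prop:core}, and accept if and only if $\tau\widehat U\le(1+\eta)B$.

The query bounds follow from that proposition. In case (b), its queries do not depend on $\omega$, so they can share a batch with the queries for the heavy nodes. Both estimation steps succeed with probability at least $2/3$, and we assume that they do. Note that $\tau\rho=\eta B$.

\emph{If $K_0\le K$, the algorithm accepts.} The nodes of $P_1$ are $0$-open and lie outside $\mathcal F$, so $|C_1|+\E Y_0\le K_0\le K$. Hence $\tau\widehat U\le\E Y_0+\eta B\le(1+\eta)B$.

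\emph{If the algorithm accepts, then $K_\eps\le K$.} Acceptance implies that $\E\min\{Y_\eps,\tau\}\le(1+2\eta)B$. Let $P_2$ be the set of $\eps$-open nodes $v\in\mathcal F$ with $A(v)\le\tau$. Its cost is at most $\E\min\{Y_\eps,\tau\}\le(1+2\eta)B$. The documents under the other $\eps$-open nodes of $\mathcal F$ have $Y_\eps>\tau$. By Markov's inequality, their mass is at most $(1+2\eta)B/\tau\le2\eta$.

For each light node of $C_1$, divide the cost of the part of $P_2$ in its subtree by its mass. \emph{Exempt} these light nodes in decreasing order of this ratio, until the exempted mass is at least $2\eta$ or none is left. The exempted mass is at most $3\eta$. By the ordering, the exempted subtrees carry at least a $2\eta$ fraction of the cost of $P_2$. So the part $P_3$ of $P_2$ outside them has cost at most $(1-2\eta)(1+2\eta)B<B$. This cost is an integer, so it is at most $K-|C_1|$.

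Let $P$ consist of $P_3$ and the $\eps$-open nodes of $P_1$. This set is closed under taking ancestors, and splitting it gives a cut of size at most $K$. Let $v$ be a node of this cut that is not $\eps$-pure. Its proper ancestors lie in $P$, so $v$ is $\eps$-open. It cannot be in $P_1$, since it would then be in $P$. It cannot lie at or below a heavy node of $C_1$, since those nodes are $\eps$-pure. Hence $v\in\mathcal F\setminus P_3$, which means that $A(v)>\tau$ or that $v$ lies in an exempted subtree. Such nodes of the cut have total mass at most $2\eta+3\eta=\eps$. Therefore $K_\eps\le K$.
\end{proof}

\section{Conclusion and Future Work}

Producing a tree-based filtering takes a number of queries at least linear in the size $K$ of the pure cut, in the worst case. We showed that auditing the existence of that cut takes $\Theta(\log\log K)$ queries in the worst case over trees, for binary labels, fixed thresholds with $\alpha+\beta>0$, and fixed small enough $\eps$. In the same regime, a single batch needs between $\Omega(\log K)$ and $O(\log K\log\log K)$ queries. The dependence on $K$ is caused by the impurity that the assumption allows, and it vanishes when $\alpha=\beta=0$.

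Our bounds are not tight in $\eps$. As $K$ grows, the coefficient of $\log\log K$ is at least of order $1/\eps$ and at most $\exp(\widetilde O(1/\eps))$. The adaptive algorithm thus shows that the lower bound has the right dependence on $K$, but we do not propose it for practical use. On shallow trees, such as the depth-six hierarchies of \citet{BZZGG26}, the one-batch audit is the natural choice, because a path has no more checkpoints than nodes. We leave open whether $\poly(1/\eps)\log\log K$ queries suffice, and whether the exponent $1/r$ in Theorem~\ref{thm:lower} is optimal for each fixed $r\ge2$.

\section*{Impact Statement}

These results are theoretical. An audit measures how well a clustering agrees with a given quality oracle, and it gives no evidence that the oracle's judgments are accurate or fair.

\end{document}
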